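# Thompson Sampling Without Repeats: Bandits Are as Easy as Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender rarely shows the same item twice, yet the regret bounds for spectral and kernel bandits use complexity measures designed for unlimited repetition. We study the problem where each of $N$ items can be played once and the learner competes with the best $T$ items. For **every symmetric convex class** of payoff functions, we prove that the minimax regret equals the minimax $\ell_1$ error of ordinary regression, up to logarithmic factors and an additive $\sqrt N$. Both are taken for the worst set of available items, and the regret for the worst horizon. The upper bound is attained by Thompson Sampling with $O(\ln\ln T)$ posterior updates. The same algorithm has regret $\widetilde O(\sqrt{dT})$ for an effective dimension $d$ that does not depend on $T$ and can be polynomially smaller than the information gain. For every kernel, $d$ is the best possible constant in such a bound, up to logarithmic factors, and a polynomial-time algorithm attains it.

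## 1 Introduction

Thompson Sampling (TS; Thompson 1933) selects each action with the posterior probability that it is optimal. Agrawal and Goyal (2013) bounded its regret for linear payoffs. Kocák et al. (2014) extended that analysis to the *spectral bandits* of Valko et al. (2014), where the payoff is a smooth function on a graph of $N$ items. Their SpectralTS has regret $\widetilde O(d_T\sqrt T)$. Here $d_T$ is the largest $k$ with $(k-1)\lambda_k\le T/\ln(1+T/\lambda_1)$, and the $\lambda_k$ are the eigenvalues of the regularized Laplacian.

Their motivating problem is movie recommendation with $T<N$. Their benchmark, however, shows the best movie $T$ times, whereas a user wants $T$ different movies. The difference matters. Under repetition, one overlooked item can cost $\Omega(T)$, and on graphs of bounded degree $d_T$ is of order at least $\min\{N,T/\ln T\}$. We ask what governs the regret when items are consumed.

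Several works forbid repetition. Ma, Huang, and Schneider (2015) obtain a bound in terms of $d_T$. Vanchinathan et al. (2015) obtain $\widetilde O(\gamma\sqrt T)$ for the unit ball of a kernel matrix $\mathbf K$, where $\gamma=\frac12\ln\det(\mathbf I+\mathbf K)$. Gaucher (2020) shows that forbidding repetition lowers the regret for Lipschitz payoffs under a margin condition. With repetition, Ma and Scarlett (2026) show that $\sqrt{\gamma_TT}$ is the minimax rate for general kernels, up to logarithms, where $\gamma_T$ is the information gain.

For general function classes, the closest results reduce contextual bandits to squared-loss regression (Foster and Rakhlin 2020; Simchi-Levi and Xu 2022). They give regret $\sqrt{N\cdot\mathrm{Est}}$, where $N$ counts the context–action pairs on offer and $\mathrm{Est}$ is the total squared error. This expression does not improve when $T\ll N$. Even for $T=N/2$, it can exceed the minimax regret by a polynomial factor (Section 5).

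Our main contribution is a characterization that holds for every norm ball, including Laplacian, kernel, total variation, $\ell_1$, and nuclear norm balls. The worst-case regret is determined by the *regression error* $\rho$, a quantity that involves no exploration at all. For short horizons, we give a horizon-free effective dimension $d$. In the spectral setting with smoothness bound $C$, it satisfies
$$d\le 2\max\{k:(k-1)\lambda_k\le C^2\}.$$

| Payoff class | With repeats | No repeats, earlier | No repeats, this paper |
|---|---|---|---|
| Kernel ball | $\widetilde\Theta(\sqrt{\gamma_TT})$ | $\widetilde O(\gamma\sqrt T)$ | $\widetilde\Theta(\sqrt{dT})$, with $d\le3\gamma+1$ |
| Any norm ball | | | $\widetilde\Theta(\rho)$, up to an additive $\sqrt N$ |

*Table 1: Regret bounds. The lower bounds in the last column are for the worst available set and horizon.*

## 2 Setting

Let $X$ be a set of $N\ge2$ items. The unknown payoff function $f$ belongs to a known compact convex class $\mathcal F\subseteq[-1,1]^X$. The class is *symmetric* if $\mathcal F=-\mathcal F$. The spectral setting is the case
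$$\mathcal F=\{f\in[-1,1]^X: f^{\mathsf T}\mathbf Q\boldsymbol\Lambda\mathbf Q^{\mathsf T}f\le C^2\},\tag{1}$$
where $\mathbf Q$ is orthogonal and $\boldsymbol\Lambda$ is diagonal with entries $0\le\lambda_1\le\dots\le\lambda_N$. We allow any such pair, so kernel balls are included.

The learner is given a *catalogue* $S\subseteq X$ of available items and a horizon $T\le|S|$. In round $t$ it picks an item $x_t\in S$ that it has not picked before. It observes $f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. Writing $f(A)=\sum_{x\in A}f(x)$, its regret is
$$\mathcal R(T)=\max_{A\subseteq S,\ |A|=T}f(A)-\sum_{t=1}^Tf(x_t).$$
The minimax regret is $\mathcal R^\star(S,T)=\inf_{\text{policies}}\sup_{f\in\mathcal F}\mathbb E\,\mathcal R(T)$. An item that may be played several times is represented by several copies.

Throughout, $c$ and $c'$ are positive universal constants that may change between occurrences. We write $\operatorname{dist}$ for Euclidean distance. For a subspace $U\subseteq\mathbb R^X$, $U|_S$ is the space of restrictions of its elements to $S$.

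## 3 Algorithm

We run TS in batches. In each batch, an item is selected with probability proportional to the posterior probability that it is among the best remaining items. Ties are broken by a fixed order.

> **Algorithm 1: Thompson Sampling without repeats**
>
> **Input:** a prior on $\mathcal F$, catalogue $S$, horizon $T$.
>
> **Initialization:** let $\eta_j=2^{-(3/2)^{M-j}}$, where $M\ge1$ is the least integer for which $\eta_1\le T^{-1/2}$.
>
> **For** $j=1,\dots,M$:
> 1. Let $b$ be the number of rounds left. Let $q(x)$ be the posterior probability that $x$ is among the $b$ best unplayed items of $S$.
> 2. Select each $x$ independently with probability $\eta_jq(x)$.
> 3. Play the selected items, stopping if the horizon is reached. Update the posterior.
>
> **Finish:** draw $\tilde f$ from the posterior and spend the remaining rounds on its best unplayed items.

There are $M=O(\ln\ln T)$ updates. Step 2 can be carried out with posterior samples alone. To state the results we need two quantities.

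**Definition 1.** Suppose that $f(x)+\xi_x$ is observed once for every $x\in S$, with independent standard Gaussian $\xi_x$. Let
$$r(S)=\inf_{\hat f}\sup_{f\in\mathcal F}\ \mathbb E\sum_{x\in S}|\hat f(x)-f(x)|.$$
The **regression error** is $\rho=\max_{S\subseteq X}r(S)$.

**Definition 2.** The **effective dimension** is
$$d=\min_U\Big\{\dim U+\max_{f\in\mathcal F}\operatorname{dist}(f,U)^2\Big\},$$
where $U$ ranges over the subspaces of $\mathbb R^X$.

**Theorem 1.** *For every prior on $\mathcal F$ and all $S$ and $T$, the expected regret of Algorithm 1, averaged over the prior, is at most*
$$c\sqrt T+c\min\Big\{\rho\ln N,\ \sqrt{dT}\,\ln\frac{eN}{T}\Big\}.$$
*If the prior is drawn at random from a suitable finite list, a bound of the same form holds for each fixed $f\in\mathcal F$. In particular, it holds for $\mathcal R^\star(S,T)$.*

A symmetric $\mathcal F$ is the unit ball of a norm $\|\cdot\|$ on its span. It has *type 2 with constant* $\tau\ge1$ if $\mathbb E\|\sum_i\xi_if_i\|^2\le\tau^2\sum_i\|f_i\|^2$ for all finite families $(f_i)$ and independent standard Gaussian $\xi_i$. Ellipsoids have $\tau=1$. By the Gaussian maximal inequality, the class (1) has $\tau\le c\sqrt{\ln N}$, as do bounded Lipschitz functions for any metric on $X$.

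**Theorem 2.** *Let $\mathcal F$ be symmetric.*

*(i) If $n=|S|\ge2$ and $n/3\le T\le2n/3$, then*
$$\mathcal R^\star(S,T)\ge c\,\frac{r(S)-7\sqrt n}{\sqrt{\ln n}}.$$

*(ii) If $\mathcal F$ has type 2 with constant $\tau$ and $d\ge c'\tau^2\ln N$, then some $S$ and $T$ satisfy*
$$\mathcal R^\star(S,T)\ge \frac{c\sqrt{dT}}{\tau\ln N}.$$

Theorems 1 and 2(i) give the main result.

**Corollary 1.** *For every symmetric compact convex $\mathcal F\subseteq[-1,1]^X$,*
$$c\,\frac{\rho-7\sqrt N}{\sqrt{\ln N}}\ \le\ \max_{S,T}\mathcal R^\star(S,T)\ \le\ c'\big(\rho\ln N+\sqrt N\big).$$

**Remark 1.** The list of priors in Theorem 1 comes from the minimax theorem, and we do not claim that it can be found efficiently. For the $\sqrt{dT}$ bound we also give an explicit algorithm.

That algorithm takes a subspace $U$, such as the span of the first eigenvectors. For a pool $P\subseteq X$, it builds a matrix $H$ and weights $w$ as follows. Start with $P_0=P$. While $P_i$ is nonempty, let $\Pi_i$ be the orthogonal projection of $\mathbb R^{P_i}$ onto $U|_{P_i}$, padded with zeros. With $0/0=0$, set
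$$P_{i+1}=\Big\{x\in P_i:\sum_u\frac{\Pi_i(x,u)^2}{\Pi_i(u,u)}>2\Big\}.$$
Put $H(x,\cdot)=\Pi_i(x,\cdot)$ for $x\in P_i\setminus P_{i+1}$, and $w_u=\sum_i\Pi_i(u,u)$.

> **Algorithm 2: Elimination without repeats**
>
> **Initialization:** $P=S$. Played items always leave $P$. Stop when the horizon is reached.
>
> **For** $j=1,\dots,\lceil\log_2N\rceil$, with $\epsilon_j=2^{-j}$:
> 1. Build $H$ and $w$ for $P$. Select each $u\in P$ independently with probability $p_u=\min\{1,24w_u\epsilon_j^{-2}\ln N\}$. Play the selected items and observe their payoffs $y_u$.
> 2. For each $x$, let $\sigma_x^2=2\sum_uH(x,u)^2/p_u$. Let $\hat f(x)$ be the estimate of Lemma 2, with $Z_u=H(x,u)y_u\mathbf 1\{u\text{ selected}\}/p_u$ and $\theta=\sqrt{6\ln N}/\sigma_x$. If $\sigma_x=0$, let $\hat f(x)=0$.
> 3. With $b$ rounds left, let $v$ be the $b$-th largest value of $\hat f$ on $P$. Play the items with $\hat f>v+2\epsilon_j$ and discard those with $\hat f<v-2\epsilon_j$.
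>
> **Finish:** spend the remaining rounds on any items of $P$.

**Theorem 3.** *Let $\dim U=k\ge1$. Algorithm 2 runs in polynomial time. For every $f\in[-1,1]^X$ and any independent centered noise of variance at most one,*
$$\mathbb E\,\mathcal R(T)\le c\sqrt{T\big(k+\operatorname{dist}(f,U)^2\big)}\,\ln^2N.$$

**Remark 2.** Algorithm 2 does not need to know $\operatorname{dist}(f,U)$, and this misspecification term is not multiplied by any power of $k$.

## 4 Analysis

### Preliminaries

The first four lemmas are known or combine known arguments. The first converts Bayesian bounds into worst-case bounds, as in Bubeck et al. (2015).

**Lemma 1.** *Consider a family of policies, or of estimators with values in $[-1,1]^S$. Suppose that for every prior on $\mathcal F$, some member has average loss (regret or $\ell_1$ error) at most $v$. Then for every $\delta>0$, some finite mixture of members has expected loss at most $v+\delta$ for all $f\in\mathcal F$.*

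*Proof.* The loss is bounded and Lipschitz in $f$. The laws of the observations under $f$ and $f'$ are within $\|f-f'\|_2$ in total variation. The expected losses are therefore Lipschitz in $f$ with a common constant, and it suffices to treat a finite net of $\mathcal F$. On a finite net, apply the separating hyperplane theorem to the convex hull of the vectors of expected losses. ∎

**Lemma 2** (Catoni 2012). *Let $Z_u$ be independent with $\sum_u\mathbb EZ_u^2\le\sigma^2$. Let $\psi(z)=\operatorname{sign}(z)\ln(1+|z|+z^2/2)$ and $\theta>0$. Then $\hat Z=\theta^{-1}\sum_u\psi(\theta Z_u)$ satisfies*
$$\mathbb E\exp\Big(\theta\Big|\hat Z-\sum_u\mathbb EZ_u\Big|\Big)\le2e^{\theta^2\sigma^2/2}.$$

This follows from $e^{\pm\psi(z)}\le1\pm z+z^2/2$. Camilleri, Katz-Samuels, and Jamieson (2021) used such estimates with importance weights in kernel bandits.

For a random variable $Z\in[-1,1]$ and data $\mathcal D$, define the *spread*
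$$\operatorname{sp}(Z\mid\mathcal D)=\int_{-1}^1\mathbb E\operatorname{Var}\big(\mathbf 1\{Z>u\}\mid\mathcal D\big)\,du.$$
Adding data cannot increase the spread.

**Lemma 3.** *For every estimator $\hat Z$ based on $\mathcal D$,*
$$\tfrac12\,\mathbb E\big|Z-\mathbb E[Z\mid\mathcal D]\big|\le\operatorname{sp}(Z\mid\mathcal D)\le\mathbb E|Z-\hat Z|.$$

*Proof.* If $Z'$ is a conditionally independent copy of $Z$ given $\mathcal D$, then $\mathbb E|Z-Z'|=2\operatorname{sp}(Z\mid\mathcal D)$. Use Jensen's inequality on the left and the triangle inequality on the right. ∎

The next lemma says that a few good observations are worth at least as much as many weak ones. Comparison with erasure channels is a standard tool (Polyanskiy and Wu 2017). The contraction estimate follows Klartag and Ordentlich (2025), and the Poincaré inequality follows Bardet et al. (2018).

**Lemma 4.** *Let $G$ be a bounded random variable and $z$ a random vector in $[-1,1]^n$. Let $\mathcal D_i$ equal $z_i+\varepsilon_i$ with probability $p_i\ge p$, and be blank otherwise. Let $Y_i=\sqrt{p/29}\,z_i+\xi_i$. The coins and the standard Gaussian noises are independent of each other and of $(G,z)$. Then*
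$$\mathbb E\operatorname{Var}(G\mid\mathcal D)\le\mathbb E\operatorname{Var}(G\mid Y).$$

*Proof.* Replace one coordinate at a time. Conditioning on the other observations changes only the law of $(G,z)$, so we may assume $n=1$. Let $W=z+\varepsilon$ and $h(W)=\mathbb E[G\mid W]$. Then
$$\operatorname{Var}\mathbb E[G\mid\mathcal D]\ge p\operatorname{Var}h(W).$$
Put $s=p/29$ and realize $Y=\sqrt s\,W+\sqrt{1-s}\,\xi$ with a fresh Gaussian $\xi$. Let $g(Y)=\mathbb E[G\mid Y]=\mathbb E[h(W)\mid Y]$. It remains to show that $\operatorname{Var}g(Y)\le p\operatorname{Var}h(W)$.

Let $\bar g(w)=\mathbb E[g(Y)\mid W=w]$. Two unit-variance Gaussians with means in $[-1,1]$ have $\chi^2$ divergence at most $e^4-1$. Comparing two independent copies of $z$ by Cauchy–Schwarz gives
$$\operatorname{Var}\mathbb E[\bar g(W)\mid z]\le\tfrac12(e^4-1)\,\mathbb E\operatorname{Var}(\bar g(W)\mid z).$$
By the law of total variance and the Gaussian Poincaré inequality, $\operatorname{Var}\bar g(W)\le28\,\mathbb E\,\bar g'(W)^2$.

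Differentiating the Gaussian density gives $\bar g'(w)=\sqrt{s/(1-s)}\ \mathbb E[g(Y)\xi\mid W=w]$. Hence
$$\operatorname{Var}\bar g(W)\le\frac{28s}{1-s}\,\mathbb E\operatorname{Var}(g(Y)\mid W)\le p\operatorname{Var}g(Y).$$
Finally,
$$\operatorname{Var}g(Y)=\operatorname{Cov}(h(W),\bar g(W))\le\sqrt{p\operatorname{Var}h(W)\operatorname{Var}g(Y)}.\qquad∎$$

### Cumulative regret analysis

As in Russo and Van Roy (2014), we express the regret of TS through the error of the posterior mean on the truly best items. The difficulty is that an item that is rarely among the best is rarely sampled, while its error counts exactly on that rare event.

Convexity resolves this. If the event has probability about $1/J$, imagine $J$ independent users. Their average payoff function is still in $\mathcal F$, and together they sample the item $J$ times as often. Their rare errors seldom coincide, so these errors do not cancel in the average. A regression bound for the average user therefore controls the rare errors of a single user.

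**Definition 3.** Let $f$ be a random element of $\mathcal F$, let $B\subseteq X$ be a function of $f$ with $|B|\le T$, and let $q(x)=\Pr(x\in B)$. For $\eta\in(0,1]$, let the data $\mathcal D$ contain $f(x)+\varepsilon_x$ with probability $\eta q(x)$, using independent coins and noises. Define
$$\mathrm{Err}=\mathbb E\sum_{x\in B}\big|f(x)-\mathbb E[f(x)\mid\mathcal D]\big|.$$
The *levels* of $q$ are the sets $S_i=\{x:2^{-i-1}<q(x)\le2^{-i}\}$ for $i\ge0$.

**Lemma 5.** $\mathrm{Err}\le2+c\,\eta^{-1/2}\rho\ln N$.

*Proof.* Fix a level $S_i$ and let $J=2^i$. Take independent copies $(f_j,B_j,\mathcal D_j)$ for $j\le J$. Put
$$\Delta_j=f_j-\mathbb E[f_j\mid\mathcal D_j],\qquad F=\frac1J\sum_jf_j\in\mathcal F.$$
By independence, $F-\mathbb E[F\mid\mathcal D_{1:J}]=\frac1J\sum_j\Delta_j$.

Fix $x\in S_i$. The $\Delta_j(x)$ are independent and centered. Symmetrization with independent random signs $s_j$ gives
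$$2\,\mathbb E\Big|\sum_j\Delta_j(x)\Big|\ge\mathbb E\Big|\sum_js_j\Delta_j(x)\Big|\ge\mathbb E\max_j|\Delta_j(x)|.$$
Restrict the last expectation to the event that $x$ lies in exactly one $B_j$. Since $(1-q(x))^{J-1}\ge1/e$, it is at least $(J/e)\,\mathbb E\big[|\Delta_1(x)|\mathbf 1\{x\in B_1\}\big]$. By Lemma 3,
$$\mathbb E\big[|\Delta_1(x)|\mathbf 1\{x\in B_1\}\big]\le4e\operatorname{sp}(F(x)\mid\mathcal D_{1:J}).\tag{2}$$

Each value $f_j(u)$ with $u\in S_i$ is sampled with probability at least $\eta/(2J)$. Let $\beta=\sqrt{\eta/58}$ and
$$Y_j(u)=\beta J^{-1/2}f_j(u)+\xi_j(u),\qquad u\in S_i.$$
Lemma 4, applied to the indicators in the definition of the spread, gives
$$\operatorname{sp}(F(x)\mid\mathcal D_{1:J})\le\operatorname{sp}(F(x)\mid Y_{1:J}).$$

Fix any $f_0\in\mathcal F$. The vector $J^{-1/2}\sum_jY_j+(1-\beta)f_0$ is an observation of $\beta F+(1-\beta)f_0\in\mathcal F$ on $S_i$ with standard Gaussian noise. Apply a near-optimal regression estimator to it and solve for $F$. By Lemma 3,
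$$\sum_{x\in S_i}\operatorname{sp}(F(x)\mid Y_{1:J})\le r(S_i)/\beta.$$
By (2), level $i$ contributes at most $4e\rho/\beta$ to $\mathrm{Err}$. There are $\lceil\log_2N\rceil$ levels with $2^{-i}>1/N$. All other items have $q\le1/N$ and contribute at most $2$ in total. ∎

**Lemma 6.** $\mathrm{Err}\le c\,\eta^{-1/2}\sqrt{dT}\,\ln(eN/T)$.

*Proof.* Let $U$ attain the minimum in Definition 2. On each level define $g=\Pi_i(f|_{S_i})$, where $\Pi_i$ is now the orthogonal projection onto $U|_{S_i}$. On the union of the levels,
$$\|f-g\|_2\le\operatorname{dist}(f,U)\le\sqrt d.$$
By Cauchy–Schwarz, the component $f-g$ contributes at most $\sqrt{dT}$ to $\mathrm{Err}$.

For the component $g$, fix $x\in S_i$ and set
$$Z_u=\frac{\Pi_i(x,u)(f(u)+\varepsilon_u)\mathbf 1\{u\text{ sampled}\}}{\eta q(u)},\qquad u\in S_i.$$
Given $f$, these variables are independent and their means sum to $g(x)$. Their second moments sum to at most $\sigma_x^2=2^{i+2}\Pi_i(x,x)/\eta$.

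Let $\hat Z$ be the estimate of Lemma 2 and put $\Delta=|g(x)-\mathbb E[g(x)\mid\mathcal D]|$. Then
$$\Delta\le|g(x)-\hat Z|+\big|\mathbb E[g(x)-\hat Z\mid\mathcal D]\big|,$$
so convexity of the exponential gives $\mathbb Ee^{\theta\Delta/2}\le2e^{\theta^2\sigma_x^2/2}$ for every $\theta>0$. By Jensen's inequality,
$$\mathbb E[\Delta\mid x\in B]\le\inf_{\theta>0}\Big\{\frac2\theta\ln\frac2{q(x)}+\theta\sigma_x^2\Big\}\le c\,\sigma_x\sqrt{i+2}.$$

Let $T_i=\sum_{x\in S_i}q(x)$. Since $\operatorname{tr}\Pi_i\le d$, we have $\sum_{x\in S_i}q(x)\sigma_x^2\le4d/\eta$. By Cauchy–Schwarz, level $i$ contributes at most $c\sqrt{(i+2)\,dT_i/\eta}$.

Let $i_0=\lceil\log_2(N/T)\rceil$. For the levels $i\le i_0$, use Cauchy–Schwarz and $\sum_iT_i\le T$. For the others, use $T_i\le N2^{-i}\le T2^{i_0-i}$. Together these give $\sum_i\sqrt{(i+2)T_i}\le c(i_0+2)\sqrt T$. ∎

We now return to Algorithm 1 and treat its last step as batch $M+1$, with $\eta_{M+1}=1$. At the start of batch $j$, let $b_j$ be the number of rounds left, $m_j$ the posterior mean, and $B_j$ the set of the $b_j$ truly best unplayed items of $S$. Let $A_j$ be the selected set and $A_j'\subseteq A_j$ the part actually played. With $B_{M+2}=\emptyset$,
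$$\mathcal R(T)=\sum_{j=1}^{M+1}\operatorname{regret}(j),\qquad\operatorname{regret}(j)=f(B_j)-f(A_j')-f(B_{j+1}).$$

**Lemma 7.** $\mathbb E\operatorname{regret}(j)\le\eta_j\,\mathbb E\big[(f-m_j)(B_j)\big]+2\sqrt{\eta_jT}$.

*Proof.* Condition on the history before the batch. The set $A_j$ is then independent of $f$, and $\Pr(x\in A_j)=\eta_j\Pr(x\in B_j)$. Hence $\mathbb Ef(A_j)=\eta_j\mathbb E\,m_j(B_j)$. This settles the case $j=M+1$.

For $j\le M$, use extra coins to enlarge $A_j\cap B_j$ to a set $R\subseteq B_j$ that, given $f$, contains each element of $B_j$ independently with probability $\eta_j$. The disjoint union $A_j\cup(B_j\setminus R)$ has $b_j+|A_j|-|R|$ elements. By adding or removing $\big||A_j|-|R|\big|$ items, we turn it into a set of $b_j$ available items that contains $A_j'$. The best such set has value $f(A_j')+f(B_{j+1})$. Since $|f|\le1$,
$$\operatorname{regret}(j)\le f(R)-f(A_j)+\big||A_j|-|R|\big|.$$
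We have $\mathbb Ef(R)=\eta_j\mathbb Ef(B_j)$. Each of $|A_j|$ and $|R|$ is a sum of independent indicators with total mean $\eta_jb_j$. The last term therefore has expectation at most $2\sqrt{\eta_jT}$. ∎

**Proof of Theorem 1.** Let $\Gamma=2+c\min\{\rho\ln N,\sqrt{dT}\ln(eN/T)\}$. The set $B_{j-1}\setminus A'_{j-1}$ has at least $b_j$ elements, and they are the best remaining items. Thus $B_j\subseteq B_{j-1}$.

Condition on the history before batch $j-1$, and apply Definition 3 to the posterior with $B=B_{j-1}$ and $\eta=\eta_{j-1}$. If that batch is cut short, then $B_j$ is empty. Otherwise $m_j=\mathbb E[f\mid\mathcal D]$. Lemmas 5 and 6 therefore give
$$\mathbb E\big[(f-m_j)(B_j)\big]\le\Gamma/\sqrt{\eta_{j-1}}\qquad(j\ge2).$$
For $j=1$ the left side is at most $2T$. Since $\eta_{j-1}=\eta_j^{3/2}$ for $2\le j\le M$ and $\eta_M=1/2$, Lemma 7 gives
$$\mathbb E\,\mathcal R(T)\le2T\eta_1+\Gamma\Big(\sqrt2+\sum_{j=2}^M\eta_j^{1/4}\Big)+2\sqrt T\sum_{j=1}^{M+1}\sqrt{\eta_j}\le c(\Gamma+\sqrt T).$$
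For the statement about fixed $f$, apply Lemma 1 to the family of all instances of Algorithm 1. ∎

### Lower bound

Without repeats, a policy sees only part of one regression sample. To prove Theorem 2, we must turn a prior that is hard for estimation into one that is hard for selection. We reveal the sample gradually and find a short interval during which the posterior mean barely moves, in the spirit of the pinning argument of Montanari (2008). Yang (1999) proved a related equivalence between classification and regression under entropy conditions.

**Lemma 8.** *If $P_0,\dots,P_\ell$ is a martingale in $[0,1]$ and $n\ge2$, then*
$$\sum_{i<\ell}\mathbb E|P_{i+1}-P_i|\le\sqrt{\ell\ln n}\,\Big(4\,\mathbb E[P_0(1-P_0)]+\frac2n\Big).$$

*Proof.* Condition on $P_0=p$. By symmetry, assume $p\le1/2$. For $\phi(z)=z\ln z$, $a>0$, and $b\ge0$, Taylor's theorem gives
$$\phi(b)-\phi(a)-\phi'(a)(b-a)\ge\frac{(b-a)^2}{2(a+b)}.$$
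The martingale stays at zero once it gets there, and $\phi\le0$ on $[0,1]$. Hence
$$\sum_i\mathbb E\,\frac{(P_{i+1}-P_i)^2}{P_i+P_{i+1}}\le2p\ln\frac1p.$$
Cauchy–Schwarz gives $\sum_i\mathbb E|P_{i+1}-P_i|\le2p\sqrt{\ell\ln(1/p)}$. The function $p\sqrt{\ln(1/p)}$ increases on $(0,1/2]$, so it is at most $(p+1/n)\sqrt{\ln n}$. Finally, $p\le2p(1-p)$. ∎

**Proof of Theorem 2(i).** Write $r=r(S)$ and assume $r>0$. All norms and sums below are over $S$. By Lemma 1, there is a prior under which every regression estimator has average error at least $r/2$. Draw $f$ from it.

For $s\in[0,1]$ let $Y_s=s f|_S+W_s$, where $W$ is an independent standard Brownian motion in $\mathbb R^S$. Let $m_s\in\mathcal F$ be the posterior mean of $f$ given the path up to time $s$. The regression sample $Y_1$ is sufficient for the whole path, so
$$\mathbb E\|f-m_s\|_1\ge r/2\qquad(s\le1).\tag{3}$$
Moreover, $\sqrt2\,Y_{1/2}$ is a regression sample for $f/\sqrt2\in\mathcal F$. Lemma 3 gives $\sum_x\operatorname{sp}(f(x)\mid Y_{1/2})\le\sqrt2\,r$.

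Split $[1/2,1]$ into $\ell=\lceil144^2\ln n\rceil$ equal intervals. Apply Lemma 8 to the posterior probabilities of $\{f(x)>u\}$ at their endpoints. Integrate over $u\in[-1,1]$ and sum over $x$. This shows that the expected $\ell_1$ increments of $m$ add up to at most $6(r+1)\sqrt{\ell\ln n}$. So one of the intervals, say $[s,s']$, satisfies
$$\mathbb E\|m_{s'}-m_s\|_1\le(r+1)/24.\tag{4}$$

Let $a=\sqrt{s'-s}=(2\ell)^{-1/2}\le1/2$ and take the payoff function
$$g=a(f-m_s).$$
It lies in $\mathcal F$ by symmetry and convexity. On $S$, the vector
$$y=(Y_{s'}-Y_s)/a-a\,m_s=g+(W_{s'}-W_s)/a$$
equals $g$ plus standard Gaussian noise independent of $g$. Since no item is played twice, we can use $y(x)$ as the observed payoff of $x$. The set $A$ played by any policy is then a function of the path up to $s'$ and of independent coins. By (4),
$$\mathbb E\,g(A)=a\,\mathbb E\,(m_{s'}-m_s)(A)\le a(r+1)/24.$$

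It remains to bound the benchmark. Let $\bar g$ be the average of $g$ on $S$. Let $\sigma=\operatorname{sign}(g-\bar g)$, with average $\bar\sigma$. The vector $T/n+(\sigma-\bar\sigma)/6$ lies in $[0,1]^S$ and sums to $T$, so it is a mixture of indicators of $T$-element sets. Thus
$$\max_{|A|=T}g(A)\ge T\bar g+\tfrac16\|g-\bar g\|_1\ge T\bar g+\tfrac16\big(\|g\|_1-|g(S)|\big).$$
We have $\mathbb E\bar g=0$. The estimator $\sum_xY_s(x)/s$ of $f(S)$ has mean squared error at most $2n$, and the posterior mean does no worse. Hence $\mathbb E|g(S)|\le a\sqrt{2n}$. By (3), the average regret is at least
$$\frac a6\Big(\frac r2-\sqrt{2n}\Big)-\frac{a(r+1)}{24}\ge\frac a{24}\big(r-7\sqrt n\big).\qquad∎$$

**Proof of Theorem 2(ii).** Apply the minimax theorem to
$$\operatorname{tr}\mathbf P+\operatorname{tr}((\mathbf I-\mathbf P)\Sigma),\qquad 0\preceq\mathbf P\preceq\mathbf I,\quad\Sigma\in\operatorname{conv}\{ff^{\mathsf T}:f\in\mathcal F\}.$$
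Rounding the eigenvalues of $\mathbf P$ to $\{0,1\}$ at $1/2$ at most doubles the expression, so the value of the game is at least $d/2$. Hence some $\Sigma$ has eigenvalues $\sigma_i$ with $\sum_i\min\{1,\sigma_i\}\ge d/2$.

Let $g\sim\mathcal N(0,\Sigma)$. The type 2 inequality gives $\mathbb E\|g\|^2\le\tau^2$, so $g\in2\tau\mathcal F$ with probability at least $3/4$.

Given $g+\xi$ on all of $X$, the posterior of $g$ is Gaussian with covariance $\Sigma(\mathbf I+\Sigma)^{-1}$, whose trace is at least $d/4$. Sort its diagonal in decreasing order. Since $\sum_{n\le N}1/n\le\ln(eN)$, for some $n$ the first $n$ entries are all at least
$$v^2=\frac{d}{4n\ln(eN)}.$$
Let $S$ be the set of these $n$ items.

For $x\in S$, any estimator is within $v/10$ of $g(x)$ with probability at most $1/8$. By Markov's inequality, its $\ell_1$ error on $S$ is at least $nv/20$ with probability at least $3/4$. The minimax error over $2\tau\mathcal F$ is therefore at least $nv/40$. That error is also at most $2\tau\,r(S)$, because we can divide the data by $2\tau$ and add noise to restore unit variance. Hence
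$$r(S)\ge\frac{\sqrt{nd}}{160\,\tau\sqrt{\ln(eN)}}.$$
For $c'$ large enough this is at least $14\sqrt n$, which forces $n\ge2$ since $r(S)\le n$. Apply part (i) with $T=\lfloor n/2\rfloor$. ∎

### Analysis of the elimination algorithm

Let $L=1+\log_2N$ and $h_x=\sum_uH(x,u)^2$.

**Lemma 9.** *For every pool $P$ and every $x\in P$,*
$$\sum_u\frac{H(x,u)^2}{w_u}\le2.$$
*Moreover, $\sum_uw_u\le kL$, $\sum_xh_x\le kL$, and $\|Hf-f|_P\|_2^2\le L\operatorname{dist}(f,U)^2$.*

*Proof.* Since $\sum_x\Pi_i(x,u)^2=\Pi_i(u,u)$, the scores that define $P_{i+1}$ add up to at most $|P_i|$. Thus $|P_{i+1}|<|P_i|/2$, and at most $L$ of the sets $P_i$ are nonempty. The first claim follows from $w_u\ge\Pi_i(u,u)$. The others follow by summing over $i$ the bounds $\operatorname{tr}\Pi_i\le k$ and $\|(\mathbf I-\Pi_i)f|_{P_i}\|_2^2\le\operatorname{dist}(f,U)^2$. ∎

**Proof of Theorem 3.** The algorithm computes $O(L^2)$ projections, so it runs in polynomial time. In phase $j$, Lemma 9 gives $\sigma_x^2\le\epsilon_j^2/(6\ln N)+2h_x$. By Lemma 2 and Markov's inequality, each estimate satisfies
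$$|\hat f(x)-(Hf)(x)|\le\epsilon_j+\sqrt{12h_x\ln N}$$
except with probability $2N^{-3}$. All these failures together contribute $O(1)$ to the expected regret. Outside them, each completed phase has a function $g_j$ on its pool with
$$|g_j-\hat f|\le\epsilon_j,\qquad\|g_j-f\|_2\le\zeta:=\sqrt L\operatorname{dist}(f,U)+\sqrt{12kL\ln N}.$$

Let $V$ be the mean payoff collected so far plus the value of the best $b$ items of the pool, where $b$ rounds are left. The pool always contains at least $b$ items, and the regret is the total decrease of $V$. Replacing $f$ by $g_j$ changes the value of any set of at most $T$ pool items by at most $\zeta\sqrt T$.

In Step 3, the played items belong to every best $b$-element set for $g_j$, and the discarded items belong to none. This step therefore decreases $V$ by at most $2\zeta\sqrt T$.

After Step 3, $g_j$ varies by at most $6\epsilon_j$ over the pool. Playing any $m$ pool items next decreases $V$ by at most $6\epsilon_jm+2\zeta\sqrt T$. This also holds before the first phase, with $\epsilon_0=1$. The expected number of plays in Step 1 of phase $j$ is at most $\min\{T,24kL\epsilon_j^{-2}\ln N\}$, and the last phase has $\epsilon_j\le1/T$. Therefore
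$$\mathbb E\,\mathcal R(T)\le c+cL\zeta\sqrt T+12\sum_j\epsilon_j\min\{T,24kL\epsilon_j^{-2}\ln N\}.$$
The sum is at most $c\sqrt{TkL\ln N}$, which proves the theorem. ∎

## 5 Examples

Constants in this section may depend on the dimension $D$ and the smoothness $\nu$.

**Spectral bandits.** For the class (1), the first $k$ eigenvectors give $d\le k+C^2/\lambda_{k+1}$, which implies the bound in the introduction. On the $D$-dimensional grid graph, $\lambda_{k+1}\ge c(k/N)^{2/D}$. With the natural scaling $C^2=N^{1-2/D}$, we get $d=O(N^{D/(D+2)})$. The regret is thus $o(T)$ once $T\gg N^{D/(D+2)}\ln^2N$, long before the user has seen the catalogue.

If each node may be played $b$ times, the bound becomes $d\le k+bC^2/\lambda_{k+1}$. The case $b=T$ is the setting of Kocák et al. (2014), where this gives $d\le d_T(1+C^2\ln(1+T/\lambda_1))$. The $T$ in the definition of $d_T$ can therefore be read as the number of allowed repetitions.

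**Kernels.** For the unit ball of $\mathbf K$, the eigenvectors with eigenvalue above one give $d\le3\gamma+1$. The gap can be polynomial. Consider the Matérn-$\nu$ ball on a regular grid of $N$ points in $[0,1]^D$, whose norm is equivalent to the Sobolev norm of order $\nu+D/2$. On each of $k$ equal subcubes, a polynomial approximates $f$ uniformly to within $O(k^{-\nu/D})$ times the local Sobolev seminorm. The squared seminorms sum to $O(1)$, so
$$d=O\Big(\min_k\big\{k+Nk^{-1-2\nu/D}\big\}\Big)=O\big(N^{D/(2\nu+2D)}\big).$$
In comparison, $\gamma_T\asymp T^{D/(2\nu+D)}$ on $[0,1]^D$. For $D=1$, $\nu=1/2$, and $N=2T$, the regret is $\widetilde O(T^{2/3})$, while $\sqrt{\gamma_TT}\asymp T^{3/4}$.

**Total variation.** On the grid, let $\mathcal F$ consist of the functions with $|f|\le1$ and $\sum_{u\sim v}|f(u)-f(v)|\le N^{1-1/D}$. Average the available observations over cubes with $\ell$ nodes per side. By the $\ell_1$ Poincaré inequality,
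$$\rho=O\big(\ell N^{1-1/D}+N\ell^{-D/2}\big).$$
The regret is therefore $\widetilde O(N^{1-1/(D+2)})$. The minimax squared error is $\Omega(N^{1-1/D})$, because that many nodes can take arbitrary values. Hence $\sqrt{N\cdot\mathrm{Est}}=\Omega(N^{1-1/(2D)})$, which is polynomially larger for $D\ge3$.

**Convexity cannot be dropped.** For even $m$, take $m^2$ groups, each with $m$ blocks of $m$ items, so that $N=m^4$. Let $f$ equal one on a single block of each group and zero elsewhere. For regression, threshold the block averages, but output zero on blocks with fewer than $c\ln m$ available items. This gives $\rho=O(\sqrt N\ln N)$.

Now let $T=m^3$ and choose the good blocks uniformly at random. The regret is the number of plays of zero items. Call a group *missed* if its first $m/2$ plays, or all of them if there are fewer, avoid its good block. Coupling with the run in which that group is entirely zero shows that this has probability at least $1/2$.

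If group $i$ receives $T_i$ plays, then $\sum_i(m-T_i)_+=\sum_i(T_i-m)_+\le\mathcal R(T)$. A missed group has either $m/2$ plays of zero items or $(m-T_i)_+\ge m/2$. Hence $\mathbb E\,\mathcal R(T)\ge m^3/8=N^{3/4}/8$.

## 6 Conclusion

When items cannot be repeated, the worst-case regret over any symmetric convex class equals the error of regression, up to logarithmic factors and an additive $\sqrt N$. Thompson Sampling attains it with very few posterior updates. For spectral and kernel bandits, the right constant in a $\sqrt{dT}$ bound is a horizon-free effective dimension, and it can be attained in polynomial time.

The lower bounds concern horizons proportional to the size of the chosen catalogue. We do not determine $\mathcal R^\star(S,T)$ for each individual pair with $T\ll|S|$. It also remains open to attain $\rho$ efficiently for general convex classes, and to extend Corollary 1 beyond Gaussian noise.
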